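# The Optimal Work of Ensemble Enrichment in Langevin Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ensemble enrichment enlarges the ensemble of a Langevin sampler during the run in order to save evaluations of the forward model. Eigel, Gruhlke and Sommer proved that the resulting method, LIDL, is consistent for linear forward models, under an eigenvalue condition along the trajectory and for an idealized enrichment. The saving itself was observed only numerically. We determine its size for the continuous-time dynamics in dimension $D$. First, we give an explicit enrichment schedule that reaches expected 2-Wasserstein error $\delta$ with work $\delta^{-\max\{2,D/2\}}$, up to logarithms. It applies to nonlinear forward models and multimodal posteriors, and needs no eigenvalue condition. Second, we prove that no enrichment strategy, adaptive or not, has a better exponent on the same class of posteriors. Third, we show that the sampler without enrichment needs work of order at least $\delta^{-D}$. For $D\ge4$, enrichment thus reduces the work to its square root, and this is best possible.

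## 1 Introduction

In a Bayesian inverse problem, a parameter $y\in\mathbb R^D$ is inferred from data $\Delta=\mathcal G(y)+\eta$, where $\mathcal G$ is a forward map and $\eta\sim\mathcal N(0,\Gamma)$. The posterior has density
$$\pi_*\propto e^{-\Phi},\qquad \Phi(y)=\tfrac12|\Gamma^{-1/2}(\Delta-\mathcal G(y))|^2-\log\pi_{\rm prior}(y).$$
Affine invariant Langevin dynamics (ALDI) [8] approximates $\pi_*$ by the ensemble distribution $\hat\mu_t$ of interacting particles. Each particle calls the forward model at each time step. The method LIDL of Eigel, Gruhlke and Sommer [6] therefore starts with few particles and adds more later.

The main result of [6] (Theorem 4.1 and Corollary 4.2 there) says that $\mathbb E\,\mathcal W_2(\hat\mu_T,\pi_*)\le\delta$ for a suitable time and sufficiently large batches. It has three hypotheses:

- the forward map is linear and the prior is Gaussian;
- an eigenvalue bound involving the random ensemble covariance holds along the run;
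- every enriched ensemble is an i.i.d. sample from a smooth density.

The last hypothesis fails for schemes that create new particles from old ones. The result also shows no advantage over ALDI, and the choice of enrichment times and batch sizes is posed as an open problem in [6, Section 6]. We remove the three hypotheses and solve this problem at the level of exponents.

### 1.1 Related work

Much is known for ensembles of fixed size. Ergodicity of ALDI was proved in [8]. Ding and Li [4] obtained the mean-field limit of the ensemble Kalman sampler in the linear case, and Vaes [17] obtained the optimal finite-time rate for non-quadratic potentials. Exponential convergence of the mean-field equation for non-Gaussian targets is shown in [14, 16]. Tan and Chen proved geometric ergodicity of ALDI [15], and uniform-in-time propagation of chaos for Gaussian targets and initial laws [16]. These results do not treat enrichment. No refinement of them can give an error below order $b^{-1/D}$ with $b$ particles, by Proposition 4.4.

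Our exponent has its closest precedent in statistics. Following Wang and Zhu [18], Divol, Guérin, Nguyen and Tran [5] estimate the invariant law of one diffusion on a compact manifold by smoothing a path of length $T$. For $D\ge5$ and smoothness $s\ge2$ they obtain the minimax rate $T^{-(s+1)/(2s+D-2)}$. Our rate corresponds to $s=1$ in this formula, with work in place of $T$. We attain it with an interacting system on $\mathbb R^D$, in logarithmic time, and using only the current ensemble. Our lower bound must also allow particles to be placed adaptively.

Several techniques are borrowed. Synchronous coupling and stopping times are used for ensemble samplers in [4, 17], and a Lyapunov function containing the inverse covariance appears in [15]. We also use Zvonkin's transformation [19], smoothing and negative Sobolev norms [1, 5, 13], and Assouad's method as in [5, 12]. The geometric allocation of particles is similar in spirit to multilevel Monte Carlo [9].

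### 1.2 Contribution

Put $\gamma=\max\{2,D/2\}$.

- We propose a schedule for the diffusion propagation scheme of [6]: *double the ensemble whenever the remaining time has halved.* Started from $b$ particles, it has work $O(b\log b)$ and error $b^{-1/\gamma}$ up to logarithms (Theorem 4.1). The dependence between old and new particles is treated without idealization.
- Every enrichment strategy needs work $c\,\delta^{-\gamma}$ to guarantee accuracy $\delta$ (Theorem 4.3).
- ALDI alone needs work $c\,\delta^{-D}$ (Proposition 4.4). Enrichment therefore saves a power of $1/\delta$ in every dimension $D\ge3$.

## 2 Methodology

We identify densities with their measures. The distance $\mathcal W_2$ has cost $|x-y|^2$, and $G_s$ denotes the density of $\mathcal N(0,sI)$.

### 2.1 Potentials

**Definition 2.1.** For $M\ge1$, let $\mathcal P_M$ consist of the potentials $\Phi=\Phi_0+U$ with $\Phi_0,U\in C^2(\mathbb R^D)$ and
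$$\Phi_0(0)=0,\qquad\nabla\Phi_0(0)=0,\qquad M^{-1}I\preceq\nabla^2\Phi_0\preceq MI,\qquad|\nabla U|\le M .$$

No bound on $\nabla^2U$ is imposed. For suitable $M$, the class contains:

- linear models with a Gaussian prior;
- bounded $C^2$ forward maps with bounded Jacobian and a Gaussian prior;
- finite Gaussian mixtures with a common covariance;
- potentials with bounded Hessian that are strongly convex outside a ball (take $U=\mathrm{const}-A\sqrt{1+|y|^2}$ with $A$ large).

### 2.2 The particle propagator

For an ensemble $Y=(y^1,\dots,y^B)$ with mean $m$, write $e^i=y^i-m$ and $C(Y)=\frac1B\sum_ie^i(e^i)^\top$. ALDI is the system
$$dy^i_t=-C(Y_t)\nabla\Phi(y^i_t)\,dt+\frac{D+1}{B}e^i_t\,dt+\sqrt{2C(Y_t)}\,dW^i_t,\tag{2.1}$$
with independent Brownian motions $W^i$. Its ensemble distribution is $\hat\mu_t=\frac1B\sum_i\delta_{y^i_t}$.

The map $Y\mapsto\sqrt{C(Y)}$ is Lipschitz [17, Lemma 2], and Lemma A.1 excludes explosion. Hence (2.1) is well posed for every $B$ and every initial ensemble. A LIDL run follows (2.1) between enrichment times, so its size $B(t)$ is piecewise constant.

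### 2.3 Work

A discretization with step $\Delta t$ makes $\Delta t^{-1}\int_0^TB(t)\,dt$ forward calls. We measure cost by
$$\operatorname{Work}=\mathbb E\int_0^TB(t)\bigl(1+\operatorname{tr}C(Y_t)\bigr)\,dt .\tag{2.2}$$
The trace term only strengthens our upper bound. It matters for the lower bound because $C$ sets the speed of (2.1): without it, a strategy could speed up time for free by inflating the ensemble.

## 3 Ensemble enrichment

### 3.1 Diffusion propagation

In diffusion propagation with step $h$ [6, Section 3.1.2], a parent $y^i$ stays in the ensemble and produces the new particle
$$y^i+\sqrt{2hC(Y)}\,\xi,\qquad\xi\sim\mathcal N(0,I).\tag{3.1}$$
Here $Y$ is the ensemble before the enrichment, and each new particle has its own independent $\xi$. No forward call is made. In a *doubling*, each particle is a parent exactly once.

**Definition 3.1 (Doubling schedule).** Given a large integer $b$ and a time $t_1$, set
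$$R=\log b,\qquad h=b^{-1/\gamma},\qquad\tau=R^{-7},\qquad T=t_1+\tau,\qquad\tau_\ell=2^{1-\ell}\tau .$$
Let $L$ be the largest integer with $\tau_L\ge h$. The schedule has three parts.

1. Start (2.1) with $b$ particles drawn i.i.d. from a density $\pi_0$.
2. Perform a doubling at each time $t_\ell=T-\tau_\ell$, $\ell=1,\dots,L$.
3. At time $T$, add $b^2$ particles by (3.1), with parents chosen independently and uniformly.

The ensemble distributions before and after part 3 are denoted by $\hat\mu_{T-}$ and $\hat\mu_T$.

After $\ell$ doublings there are $B_\ell=2^\ell b$ particles. For large $b$,
$$B_\ell\tau_\ell=2b\tau,\qquad h\le\tau_L<2h,\qquad L\le R,\qquad B_L\le 2b/h,\qquad b^{-1}\le h^2 .\tag{3.2}$$
The first identity says that the stages after $t_1$ all cost essentially the same.

### 3.2 General strategies

**Definition 3.2.** An *enrichment strategy* proceeds in rounds. Before each round it sees an independent random seed and the particle trajectories of all earlier rounds. By a measurable rule that does not depend on $\Phi$, it then does one of two things:

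- it chooses any finite ensemble and any duration, and runs (2.1);
- it stops and returns a probability measure $\hat\mu$.

It must stop almost surely. Its work is (2.2), summed over the rounds.

This includes slicing, diffusion propagation, random kicks and generalized transport from [6], with adaptive times and batch sizes. Particles may also be moved or deleted.

## 4 Theoretical foundations

### 4.1 Convergence analysis in the nonlinear case

**Theorem 4.1 (Error and work of LIDL).** Let $\pi_0$ be a density with finite fourth moments. There are constants $K_0,K$, depending only on $D$, $M$ and $\pi_0$, with the following property. For all $\Phi\in\mathcal P_M$, all $b\ge K$ and all $t_1\in[K_0\log b,(\log b)^2]$, the doubling schedule satisfies
$$\mathbb E\,\mathcal W_2(\hat\mu_T,\pi_*)\le K(\log b)^{7+D/2}\,b^{-1/\gamma},\qquad\operatorname{Work}\le Kb\,t_1 .$$

*Proof.* See Appendix A. ∎

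**Remark 4.2.**

1. With $t_1=(\log b)^2$, the schedule depends only on $b$ and $D$.
2. For ALDI itself, Lemmas A.1 and A.2 and (C6) give the error $K(\log b)^{1/2}b^{-1/(2\gamma)}$ at time $K_0\log b$. So consistency in the sense of [6] holds on $\mathcal P_M$, without an eigenvalue condition, for ALDI and for LIDL with i.i.d. enrichment. This by-product is close to [15, 16]. The new feature of Theorem 4.1 is that the exponent doubles while the work stays of the same order.
3. Rates $B^{-1/2+\epsilon}$ for $D\le4$ and $B^{-2/D}$ for $D>4$ are displayed for ALDI in [6]. These are the rates of [7] for the *squared* distance. By Proposition 4.4, they cannot hold for $\mathcal W_2$ itself when $D\ge3$.

### 4.2 Optimality

Call a strategy *$\delta$-accurate* if $\mathbb E\,\mathcal W_2(\hat\mu,\pi_*)\le\delta$ for every $\Phi\in\mathcal P_M$.

**Theorem 4.3 (Lower bound for every enrichment).** There are $c,\delta_0>0$, depending only on $D$, such that every $\delta$-accurate strategy with $\delta\le\delta_0$ satisfies
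$$\sup_{\Phi\in\mathcal P_M}\operatorname{Work}\ge c\,\delta^{-\gamma}.$$

*Proof.* See Appendix B. ∎

**Proposition 4.4 (Lower bound without enrichment).** There is $c=c(D,M)>0$ such that, for every $\Phi\in\mathcal P_M$, each probability measure $\mu$ with at most $B$ atoms satisfies $\mathcal W_2(\mu,\pi_*)\ge cB^{-1/D}$. Moreover, an ALDI run with fixed $B$ and $T$ whose output $\hat\mu_T$ is $\delta$-accurate, $\delta\le\frac12$, has $\sup_\Phi\operatorname{Work}\ge c\,\delta^{-D}$.

*Proof.* The densities $\pi_*$ are uniformly bounded. Hence $B$ balls of radius $c'B^{-1/D}$ carry mass at most $\frac12$ for small $c'$. This proves the first claim and forces $B\ge c\,\delta^{-D}$.

Now run ALDI for the two potentials $\frac12|y\mp\mathbf n|^2$, where $|\mathbf n|=1$, with the same initial ensemble and noise. The deviations $e^i$ solve the same closed equation in both runs, so $C$ is the same. The difference $w$ of the means solves $\dot w=-C(w-2\mathbf n)$ with $w_0=0$. Thus $|w_t-2\mathbf n|\le2$ and $|w_T|\le2\int_0^T\operatorname{tr}C\,dt$. Accuracy gives $\mathbb E|w_T|\ge2-2\delta\ge1$. Therefore $\operatorname{Work}\ge B/2$. ∎

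**Corollary 4.5 (Optimal work of LIDL).** Let $\operatorname{Work}_*(\delta)$ be the infimum of $\sup_{\Phi\in\mathcal P_M}\operatorname{Work}$ over all $\delta$-accurate strategies. For small $\delta$,
$$c\,\delta^{-\gamma}\le\operatorname{Work}_*(\delta)\le K\delta^{-\gamma}\bigl(\log\tfrac1\delta\bigr)^{1+\gamma(7+D/2)} .$$
The doubling schedule attains the upper bound with $T=O(\log\frac1\delta)$.

*Proof.* The lower bound is Theorem 4.3. For the upper bound, apply Theorem 4.1 with $t_1=K_0\log b$ and $b=\lceil(K'\delta^{-1}\log^{7+D/2}(1/\delta))^\gamma\rceil$, where $K'$ is large. ∎

## 5 Conclusion and outlook

Diffusion propagation with the doubling schedule has the best possible work exponent, $\max\{2,D/2\}$. ALDI has exponent at least $D$.

The analysis has the following limits.

- Like the theory in [6], it is in continuous time and does not bound the time-stepping error. It does not count the arithmetic needed to generate particles.
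- It is asymptotic in $b$ for fixed $D$. The constants and the powers of the logarithm are not optimized.
- The lower bound is a worst case over $\mathcal P_M$, for strategies that learn about $\Phi$ through the particle trajectories. The results of [5] suggest that smoother classes admit better exponents with higher-order enrichment schemes.

## Appendix A. Proof of Theorem 4.1

Positive constants $c,K$ depend only on $D,M,\pi_0$, unless stated otherwise, and may change from line to line. We take $b$ sufficiently large. The standard results (C1)–(C7) are stated in Appendix C.

Add a constant to $U$ so that $\pi_*=e^{-\Phi}$, and let $C_*$ be the covariance of $\pi_*$. Definition 2.1 gives
$$|\nabla\Phi(y)|\le K(1+|y|),\qquad ce^{-K|y|^2}\le\pi_*(y)\le Ke^{-c|y|^2},\qquad cI\preceq C_*\preceq KI .\tag{A.1}$$
Fix a smooth $\chi:\mathbb R^D\to[0,1]$ that equals $1$ for $|x|\le2R$ and $0$ for $|x|\ge3R$, with each derivative bounded uniformly in $R$.

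### A.1 Roadmap of the proof

Section A.2 reduces the problem to the case where the ensemble just before $t_1$ has law $\pi_*^{\otimes b}$. In that case we build a reference ensemble $Z_t$ with the same starting points and the same genealogy. Between doublings, each reference particle solves
$$dz=-C_*\nabla\Phi(z)\,dt+\sqrt{2C_*}\,dW\tag{A.2}$$
with the Brownian motion of its partner in $Y_t$.

At a doubling, write $\sqrt h\,\xi=W'_h$ in (3.1), where $W'$ is a fresh Brownian motion. The new reference particle is obtained by running (A.2) from its parent for time $h$ with noise $W'$. Thus every reference particle has law exactly $\pi_*$, and the $b$ families descending from the starting points are independent.

Label the $B_L$ particles present at $T-$ by $i$, and let $y^i_t,z^i_t$ be the positions of their ancestors at time $t$. All particles present at a given time have equally many descendants. So the average over $i$, denoted $\operatorname{av}$, equals the average over the current ensemble.

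Let $\hat\nu$ be the ensemble distribution of $Z_{T-}$, and put $N_h=\mathcal N(0,2hC(Y_{T-}))$. Convolution contracts $\mathcal W_2$, so
$$\begin{aligned}\mathcal W_2(\hat\mu_T,\pi_*)\le{}&\underbrace{\mathcal W_2(\hat\mu_T,\hat\mu_{T-}*N_h)+\mathcal W_2(\pi_**N_h,\pi_*)}_{\rm(I)}\\&+\underbrace{\mathcal W_2(\hat\nu*N_h,\pi_**N_h)}_{\rm(II)}+\underbrace{\mathcal W_2(\hat\mu_{T-},\hat\nu)}_{\rm(III)} .\end{aligned}\tag{A.3}$$
Term (I) is the error of the last enrichment. Term (II) is the fluctuation of the reference ensemble, and this is where the schedule produces its gain. Term (III) is the effect of the interaction.

### A.2 Stability and the first stage

Let $\mathcal L$ be the generator of (2.1). Define
$$Q(Y)=\frac1B\sum_i\Phi_0(y^i),\qquad V(Y)=Q(Y)+\operatorname{tr}C(Y)^{-1},$$
with $V=\infty$ if $C$ is singular. Note that $Q$ is comparable to $\frac1B\sum_i|y^i|^2$.

**Lemma A.1.** For all $B$ we have $\mathcal LQ\le K-\operatorname{tr}C$. Moreover, there is $v_0\ge1$ with the following property. If $B\ge2(D+2)$, $v_0\le w<w+r\le\bar v$ and $V(Y_0)\le w$, then
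$$\mathbb P\Bigl(\sup_{s\le t}V(Y_s)\ge w+r\Bigr)\le(1+KBt)\,e^{-\theta Br},\tag{A.4}$$
where $\theta>0$ depends only on $D,M,\bar v$.

*Proof.* Put $J=\frac1B\sum_i|C^{1/2}\nabla\Phi_0(y^i)|^2$. Since $\sum_ie^i=0$, subtracting $\nabla\Phi_0(m)$ shows that
$$M^{-1}\operatorname{tr}C\le\frac1B\sum_ie^i\cdot\nabla\Phi_0(y^i)\le M\operatorname{tr}C .$$
We have $\frac1B\sum_i|C^{-1/2}e^i|^2\le D$, using the pseudo-inverse if needed. By Cauchy–Schwarz, the middle term is at most $\sqrt{DJ}$. Hence $\operatorname{tr}C\le M\sqrt{DJ}$. Itô's formula and Young's inequality give
$$\mathcal LQ\le-J+M\sqrt{J\operatorname{tr}C}+K\operatorname{tr}C\le-\tfrac12J+K\operatorname{tr}C,$$
and the first claim follows.

Now let $C$ be invertible. Put $S=C^{-1}$ and $H=\frac1B\sum_i\nabla\Phi(y^i)(e^i)^\top$. By Lévy's theorem, $d\Xi=B^{-1/2}\sum_idW^i(C^{-1/2}e^i)^\top$ defines a standard matrix Brownian motion, and
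$$dC=\bigl[-CH-H^\top C+2(1+\tfrac DB)C\bigr]dt+\sqrt{2/B}\;C^{1/2}(d\Xi+d\Xi^\top)C^{1/2}.$$
Using $(d\Xi+d\Xi^\top)^2=2(D+1)I\,dt$, we obtain
$$\mathcal L\operatorname{tr}S=2\operatorname{tr}(HS)-2\bigl(1-\tfrac{D+2}B\bigr)\operatorname{tr}S .$$
Subtract $\nabla\Phi_0(m)$ in $H$ and use $\frac1B\sum_i|Se^i|^2=\operatorname{tr}S$. This gives $|\operatorname{tr}(HS)|\le M(1+\sqrt{\operatorname{tr}C})\sqrt{\operatorname{tr}S}$. Consequently
$$\mathcal LV\le K-\tfrac14J-\tfrac12\operatorname{tr}S\le K-c\sqrt Q-\tfrac14\operatorname{tr}S,$$
where the last step uses $J\ge cQ/\operatorname{tr}S$. So $\mathcal LV\le K$ everywhere, and $\mathcal LV\le-1$ on $\{V\ge v_0\}$ for some $v_0$.

The quadratic variations of $Q$ and $\operatorname{tr}S$ have rates $2J/B$ and $8\operatorname{tr}S^2/B$. That of $V$ therefore has rate at most $KV^2/B$. On $\{V\le\bar v\}$, the function $E=e^{\theta B(V-w)}$ satisfies
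$$\mathcal LE\le\theta BE\,(\mathcal LV+K\theta\bar v^2).$$
For small $\theta$, this is nonpositive where $V\ge w$ and at most $KB$ where $V\le w$. Stopping at level $w+r$ proves (A.4). ∎

**Lemma A.2.** Let $v\ge v_0$, and let $Y_0$ have a density and satisfy $V(Y_0)\le v$. There is $K_v$, depending only on $D,M,v$, such that
$$\|\operatorname{Law}(Y_t)-\pi_*^{\otimes B}\|_{\rm TV}\le1/B\qquad\text{for }B\ge K_v,\quad K_v\log B\le t\le B .$$

*Proof.* Constants in this proof may depend on $v$. Write $\Pi=\pi_*^{\otimes B}$ and $\mathcal O=\{V<2v\}$. Choose a smooth $\vartheta$ with values in $[0,1]$, equal to $1$ on $\mathcal O$ and supported in $\{V<3v\}$. Then $\tilde C=\vartheta C+(1-\vartheta)I\succeq cI$.

Let $\tilde Y$ be the diffusion with generator
$$F\mapsto\Pi^{-1}\sum_i\operatorname{div}_{y^i}\bigl(\Pi\,\tilde C\,\nabla_{y^i}F\bigr).$$
Since $\operatorname{div}_{y^i}C=\frac{D+1}Be^i$, it agrees with ALDI until it leaves $\mathcal O$. By (A.4), it leaves before time $B$ with probability at most $KB^2e^{-cB}$.

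The process $\tilde Y$ is $\Pi$-reversible, and its Dirichlet form dominates $c\int|\nabla F|^2d\Pi$. By (C1), relative entropy with respect to $\Pi$ decays along $\tilde Y$ like $e^{-ct}$, with $c$ independent of $B$.

It remains to bound the entropy at one time. On $\mathcal O$ we have $e^{-KB}\le\Pi\le e^{KB}$. So the process killed outside $\mathcal O$ satisfies Nash's inequality (C2) with respect to $\Pi$, with $n=DB$ and constant $e^{KB}$. On the event of survival, its law at time $1$ thus has $\Pi$-density at most $e^{KB^2}$. Conditioned on survival, this law has relative entropy at most $KB^2$. Pinsker's inequality now gives
$$\|\operatorname{Law}(Y_t)-\Pi\|_{\rm TV}\le KB^2e^{-cB}+KBe^{-c(t-1)} .\qquad∎$$

By Chebyshev's inequality, there is $v\ge v_0$ such that $b$ i.i.d. samples from $\pi_0$, or from $\pi_*$, satisfy $V\le v$ with probability at least $1-K/b$. Put $K_0=K_v$. Lemma A.2 lets us couple $Y_{t_1-}$ with a sample from $\pi_*^{\otimes b}$ so that they differ with probability at most $K/b$.

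Such events are harmless. In (3.1), the conditional mean of $\Phi_0$ at the new particle is at most $\Phi_0(y^i)+Mh\operatorname{tr}C$. Each enrichment therefore multiplies $\mathbb EQ$ by at most $1+Kh$. Together with Lemma A.1, this gives $\mathbb EQ\le KR^2$ throughout the run, for either start. Since $\mathcal W_2^2(\hat\mu_T,\pi_*)\le K(1+Q(Y_T))$, we obtain
$$\mathbb P(\Omega')\le K/b\quad\Longrightarrow\quad\mathbb E\bigl[\mathbf 1_{\Omega'}\mathcal W_2(\hat\mu_T,\pi_*)\bigr]\le KRb^{-1/2}\le KRh .\tag{A.5}$$

These estimates also prove the bound on the work. By Lemma A.1, the first stage contributes at most $Kbt_1$. By (3.2), the others contribute at most $KR^2\sum_\ell B_\ell\tau_\ell\le Kb$.

From now on we assume $Y_{t_1-}\sim\pi_*^{\otimes b}$. Consider both systems on $[t_1,T]$ without the last enrichment. Let $\sigma$ be the first time at which $V(Y_t)\ge v+2$ or some particle of $Y_t$ or $Z_t$ has norm at least $R$. Before $\sigma$ we have $cI\preceq C(Y_t)\preceq KI$.

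**Lemma A.3.** $\mathbb P(\sigma\le T)\le K/b$.

*Proof.* Outside an event of probability $K/b+KB_Le^{-cR^2}$, the following hold:

- $V(Y_{t_1-})\le v$;
- all starting points have norm at most $R/4$;
- all vectors $\xi$ used in the doublings satisfy $|\xi|\le R$.

Duplicating every particle leaves $V$ unchanged. So if $V\le v+1$, a doubling with such vectors $\xi$ changes $V$ by at most $KR\sqrt h\le1/(2L)$. Apply (A.4) with $r=1/(2L)$ in each stage. It follows that $V\le v+1$ throughout, outside a further event of probability $KLB_Le^{-cb/L}$.

Up to $\sigma$, the drift and the jumps move $y^i$ by at most $KR\tau+KLR\sqrt h\le R/4$. Its martingale part has quadratic variation at most $K$, so it exceeds $R/4$ with probability at most $Ke^{-cR^2}$. The same argument applies to $z^i$, which follows (A.2) for a total time at most $\tau+Lh\le2\tau$. A union bound over $B_L\le2b^{3/2}$ labels finishes the proof. ∎

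By (A.5), it suffices to bound the three terms of (A.3) on the event $\Omega_0=\{\sigma>T\}$.

### A.3 Bounding (I)

Condition on the run up to $T-$ and assume that $\Omega_0$ holds. The $b^2$ new particles are i.i.d. from $\hat\mu_{T-}*N_h$, whose fifth moment is at most $KR^5$. The old particles have total weight at most $2/(hb)$, and $\mathcal W_2^2(\hat\mu_{T-},\hat\mu_{T-}*N_h)\le Kh$. Convexity of $\mathcal W_2^2$ and (C6) bound the conditional mean of $\mathcal W_2^2(\hat\mu_T,\hat\mu_{T-}*N_h)$ by
$$K/b+KR^2\bigl(R/b+b^{-4/D}\bigr)\le KR^3h^2 .$$

For fixed $C$, the curve $\rho_t=\pi_**\mathcal N(0,2tC)$ solves the continuity equation with velocity $-C\nabla\log\rho_t$. Convolution decreases Fisher information. So the $\mathcal W_2$-speed of the curve is at most $\|C\|(\int|\nabla\Phi|^2d\pi_*)^{1/2}\le K$. Hence $\mathcal W_2(\pi_**N_h,\pi_*)\le Kh$, and
$$\mathbb E[\mathbf 1_{\Omega_0}\,\mathrm{(I)}]\le KR^{3/2}h .\tag{A.6}$$

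### A.4 Bounding (II)

Write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and scalar product of $L^2(\pi_*)$. Define
$$\|g\|_{-1}=\sup\Bigl\{\Bigl|\int gf\,d\pi_*\Bigr|:\ \int f\,d\pi_*=0,\ \|\nabla f\|\le1\Bigr\}.$$
For an i.i.d. sample, the variance of an average is governed by $\|g\|$. The next lemma shows that the doubling schedule replaces this by the weaker norm $\|g\|_{-1}$, down to the length scale $\sqrt h$.

**Lemma A.4.** For all $g\in L^2(\pi_*)$,
$$\mathbb E\Bigl|\int g\,d(\hat\nu-\pi_*)\Bigr|^2\le\frac K{b\tau}\bigl(\|g\|_{-1}^2+h\|g\|^2\bigr).$$

*Proof.* We may assume that $g$ is real and centered. The semigroup $P_t$ of (A.2) is self-adjoint on $L^2(\pi_*)$, so $t\mapsto\langle g,P_tg\rangle$ is nonnegative and nonincreasing.

Suppose that the lines of $i$ and $j$ separate at the $\ell$-th doubling. Their common ancestor has law $\pi_*$. From it, they follow (A.2) independently for deterministic times $t,t'\ge\tau_\ell$. Therefore
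$$\mathbb E[g(z^i_{T-})g(z^j_{T-})]=\langle P_tg,P_{t'}g\rangle\le\langle g,P_{2\tau_\ell}g\rangle .$$
For each $i$ there are $2^{L-\ell}$ such $j$. Different families are independent. Using $1/B_\ell=\tau_\ell/(2b\tau)$, the variance is at most
$$\frac{\|g\|^2}{B_L}+\sum_{\ell=1}^L\frac{\langle g,P_{2\tau_\ell}g\rangle}{B_\ell}\le\frac1{2b\tau}\Bigl(2h\|g\|^2+\sum_{\ell=1}^L\int_{\tau_\ell}^{2\tau_\ell}\langle g,P_tg\rangle\,dt\Bigr).$$
The intervals of integration do not overlap. By the spectral theorem,
$$\int_0^\infty\langle g,P_tg\rangle\,dt=\sup\Bigl\{\langle g,f\rangle^2:\int\nabla f\cdot C_*\nabla f\,d\pi_*\le1\Bigr\}\le K\|g\|_{-1}^2 .\qquad∎$$

**Lemma A.5.** $\mathbb E[\mathbf 1_{\Omega_0}\,\mathrm{(II)}^2]\le KR^{D+14}h^2$.

*Proof.* Choose $s=ch$ such that $2hC(Y_{T-})\succeq sI$ on $\Omega_0$. Put $\rho=\hat\nu*G_s$ and $\pi_s=\pi_**G_s$. On $\Omega_0$, the measure $N_h$ is the convolution of $G_s$ with another Gaussian, so $\mathrm{(II)}\le\mathcal W_2(\rho,\pi_s)$. Moreover,
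$$c\,\pi_*(x)\le\pi_s(x)\le Ke^{Ks|x|^2}\pi_*(x).\tag{A.7}$$
The lower bound follows from Jensen's inequality, $\nabla^2\Phi_0\preceq MI$ and $|\nabla U|\le M$. The upper bound follows from $\Phi(x)-\Phi(x+z)\le M(1+|x|)|z|$.

*Step 1: Removing the tails.* Let $f$ satisfy $\int|\nabla f|^2d\pi_s\le1$. By (A.7) and (C1), after subtracting a constant we have $\|f\|+\|\nabla f\|\le K$. By (C5), it suffices to bound $\int f(\rho-\pi_s)\,dx$ uniformly over such $f$.

On $\Omega_0$ we have $\rho(x)\le Ks^{-D/2}e^{-|x|^2/(8s)}$ for $|x|\ge2R$. Hence, by (A.1) and (A.7),
$$\Bigl|\int(1-\chi^2)f(\rho-\pi_s)\,dx\Bigr|^2\le K\int_{|x|\ge2R}\frac{\rho^2+\pi_s^2}{\pi_*}\,dx\le Ke^{-cR^2}.$$

*Step 2: Fourier expansion.* Let $\tilde\Phi=\Phi*G_1$. Then $|\tilde\Phi-\Phi|\le K$, and $|\partial^\alpha\tilde\Phi|\le K_\alpha(1+|x|)$ for $|\alpha|\ge1$. So $\omega=\chi e^{\tilde\Phi/2}$ satisfies
$$|\partial^\alpha\omega|\le K_\alpha R^{|\alpha|}\pi_*^{-1/2}\,\mathbf 1_{\{|x|\le3R\}} .\tag{A.8}$$
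The functions $\phi_k(x)=(2\pi R)^{-D/2}e^{\mathrm ik\cdot x}$, $k\in R^{-1}\mathbb Z^D$, form an orthonormal basis on the cube $[-\pi R,\pi R]^D$. Write $\chi^2f=F\omega$ with $F=\chi fe^{-\tilde\Phi/2}$. The function $F$ is supported inside the cube, and its $H^1(dx)$-norm is at most $KR$.

Put $g_k=G_s*(\omega\phi_k)$. Expanding $F$ and applying Cauchy–Schwarz gives, on $\Omega_0$,
$$\mathrm{(II)}^2\le Ke^{-cR^2}+KR^2\sum_k\frac1{1+|k|^2}\Bigl|\int g_k\,d(\hat\nu-\pi_*)\Bigr|^2 .\tag{A.9}$$

*Step 3: Norms of $g_k$.* We have $(1-s\Delta)\phi_k=(1+s|k|^2)\phi_k$, where $\Delta$ is the Laplacian. Use this identity $D$ times and integrate by parts. Since $|\partial^\alpha G_s|\le K_\alpha s^{-|\alpha|/2}G_{2s}$ and $R\sqrt s\le1$, (A.8) yields
$$|g_k(x)|\le KR^{-D/2}(1+s|k|^2)^{-D}\int_{|y|\le3R}G_{2s}(x-y)\,\pi_*(y)^{-1/2}\,dy .$$
As in (A.7), $\int G_{2s}(x-y)(1+|x|)^2\pi_*(x)\,dx\le KR^2\pi_*(y)$ for $|y|\le3R$. Jensen's inequality then gives
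$$\|(1+|x|)g_k\|\le KR\,(1+s|k|^2)^{-D}.$$
The same bound holds with $\partial_j\omega/R$ in place of $\omega$, because this function also satisfies (A.8).

Next, $\partial_jg_k=\mathrm ik_jg_k+G_s*(\phi_k\partial_j\omega)$. So for any test function $f$,
$$\mathrm ik_j\int g_kf\,d\pi_*=-\int g_k(\partial_jf-f\partial_j\Phi)\,d\pi_*-\int f\;G_s*(\phi_k\partial_j\omega)\,d\pi_* .$$
With the Poincaré inequality, this gives $(1+|k|)\|g_k\|_{-1}\le KR^2(1+s|k|^2)^{-D}$. Since $h(1+|k|^2)\le K(1+s|k|^2)$, we conclude that
$$\|g_k\|_{-1}^2+h\|g_k\|^2\le KR^4(1+|k|^2)^{-1}(1+s|k|^2)^{-D}.$$

*Step 4: Summation.* Comparison with an integral shows that
$$\sum_k(1+|k|^2)^{-2}(1+s|k|^2)^{-D}\le KR^{D+1}h^{-(D-4)_+/2}=KR^{D+1}h^{2-\gamma}.$$
Here $R^D$ is the density of the lattice, and the extra factor $R$ covers the logarithm that appears for $D=4$. Insert Lemma A.4 into (A.9) and use $1/(b\tau)=R^7h^\gamma$. The result is at most $KR^{2+7+4+D+1}h^2$. ∎

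### A.5 Bounding (III)

Since $\nabla\Phi$ has no uniform Lipschitz constant, we first change variables. Put $\Delta_*=\operatorname{tr}(C_*\nabla^2)$ and $\beta=-\chi C_*\nabla\Phi$, so that $\|\beta\|_\infty\le KR$.

**Lemma A.6.** There are $\lambda\in[1,KR^4]$ and $u\in C^2(\mathbb R^D;\mathbb R^D)$ such that $\lambda u-\Delta_*u-(\beta\cdot\nabla)u=\beta$ and
$$\|\nabla u\|_\infty\le\frac1R,\qquad|\nabla u(x)-\nabla u(x')|\le KR\bigl(h+R|x-x'|\bigr),\qquad\bigl\||\nabla^2u|^2\bigr\|_{L^D}\le KR^3 .$$

*Proof.* The heat kernel $p_t$ of $\Delta_*$ satisfies $\|\nabla p_t\|_{L^1}\le Kt^{-1/2}$ and $\|\nabla^2p_t\|_{L^1}\le K/t$. Hence the resolvent $\mathcal R_\lambda g=\int_0^\infty e^{-\lambda t}p_t*g\,dt$ satisfies $\|\nabla\mathcal R_\lambda g\|_\infty\le K\lambda^{-1/2}\|g\|_\infty$.

Let $\lambda$ be a large multiple of $R^4$. Then $g\mapsto\beta+(\beta\cdot\nabla)\mathcal R_\lambda g$ is a contraction on bounded continuous functions. Its fixed point $g$ is bounded by $KR$ and vanishes for $|x|\ge3R$. Put $u=\mathcal R_\lambda g$. The first bound follows from the choice of $\lambda$.

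Splitting the time integral at $h^2$ gives
$$|\nabla u(x)-\nabla u(x')|\le K\|g\|_\infty\bigl(h+|x-x'|\log(1/h)\bigr),$$
which proves the second bound. Splitting at $|x-x'|^2$ instead shows that $\nabla u$ is Hölder continuous. Since $\beta\in C^1_c$, so is $g$. By (C7), $u\in C^2$ and $\|\nabla^2u\|_{L^{2D}}\le K\|g\|_{L^{2D}}\le KR^{3/2}$. ∎

**Lemma A.7.** $\mathbb E[\mathbf 1_{\Omega_0}\,\mathrm{(III)}]\le KRh$.

*Proof.* The map $\psi(x)=x+u(x)$ changes distances by a factor between $1-1/R$ and $1+1/R$. Define
$$d_t=\operatorname{av}|\psi(y^i_t)-\psi(z^i_t)|^2,\qquad F_t^2=\operatorname{av}|\nabla^2u(y^i_t)|^2,$$
$$\varepsilon_t=|C(Y_t)-C_*|,\qquad\zeta_t=|C(Z_t)-C_*| .$$
The $b$ reference families are i.i.d., and each particle has law $\pi_*$. Hence $\mathbb E\zeta_t^2\le K/b\le Kh^2$. Before $\sigma$, all particles have norm less than $R$, so
$$\varepsilon_t\le KR\sqrt{d_t}+\zeta_t .\tag{A.10}$$

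*Step 1: Between doublings.* We have $(\Delta_*+\beta\cdot\nabla)\psi=\lambda u$. Before $\sigma$, Itô's formula gives
$$d\psi(z^i)=\lambda u(z^i)\,dt+\nabla\psi(z^i)\sqrt{2C_*}\,dW^i,$$
$$d\psi(y^i)=\bigl(\lambda u(y^i)+r^i\bigr)dt+\nabla\psi(y^i)\sqrt{2C(Y)}\,dW^i,$$
with
$$|r^i|\le K\varepsilon_t\bigl(|\nabla^2u(y^i)|+R\bigr)+KR/b .$$
The last term comes from the correction drift in (2.1). Since $C_*\succeq cI$, we also have $|\sqrt{C(Y)}-\sqrt{C_*}|\le K\varepsilon_t$. By Lemma A.6, the drift of $d_t$ is at most
$$KR^3d_t+K\sqrt{d_t}\,\bigl(\varepsilon_t(F_t+R)+R/b\bigr)+KR^2(h^2+R^2d_t)+K\varepsilon_t^2 .$$
By Young's inequality and (A.10), this is at most
$$K_1(R^4+F_t^2)\,d_t+K(\zeta_t^2+R^2h^2)$$
for some constant $K_1$. Set
$$A_t=K_1\int_{t_1}^{t\wedge\sigma}(R^4+F_s^2)\,ds,\qquad q(t)=\mathbb E\bigl[\mathbf 1_{\{\sigma>t\}}e^{-A_t}d_t\bigr].$$
The stopped stochastic integrals have bounded integrands. So within the stage that starts at $t_\ell$,
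$$q(t)\le q(t_\ell)+K(t-t_\ell)R^2h^2 .$$

*Step 2: At a doubling.* For a new pair of particles, $y-z$ equals the difference of the parents plus
$$\bigl(\sqrt{2C(Y)}-\sqrt{2C_*}\bigr)W'_h+\int_0^hC_*\nabla\Phi(z'_s)\,ds,$$
where $z'$ is a stationary solution of (A.2). The first term has conditional second moment at most $Kh\,\varepsilon_{t_\ell-}^2$. The second has second moment at most $Kh^2$. Use $|x+x'|^2\le(1+R^{-1})|x|^2+(1+R)|x'|^2$, the distortion bound for $\psi$, and (A.10). This gives
$$q(t_\ell)\le\bigl(1+K/R+KR^3h\bigr)\,q(t_\ell-)+KRh^2 .$$
There are $L\le R$ doublings, and $q(t_1-)=0$. With Step 1, we obtain $q(T-)\le KR^2h^2$.

*Step 3: Removing the weight.* Let $[s,s']$ lie in the stage that starts at $t_\ell$, so that $s'-s\le\tau_\ell$. Consider the rescaled process $t\mapsto\tau_\ell^{-1/2}y^i_{s+\tau_\ell t}$, continued as a Brownian motion once $s+\tau_\ell t$ reaches $\sigma\wedge s'$. Its drift is at most $KR\sqrt\tau\le K$, and its diffusion matrix lies between $cI$ and $KI$. Krylov's estimate (C3) gives
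$$\mathbb E\Bigl[\int_s^{s'}\mathbf 1_{\{t<\sigma\}}|\nabla^2u(y^i_t)|^2\,dt\Bigm|\mathcal F_s\Bigr]\le K\sqrt{\tau_\ell}\,\bigl\||\nabla^2u|^2\bigr\|_{L^D}\le K\sqrt{\tau_\ell}\,R^3 .$$
Average over $i$ and sum over the stages. Since $\tau=R^{-7}$, for every $s\in[t_1,T]$ we get
$$\mathbb E[A_T-A_s\mid\mathcal F_s]\le KR^4\tau+KR^3\sqrt\tau\le\tfrac12 .$$
By (C4), $\mathbb Ee^{A_T}\le2$. Finally, $\mathrm{(III)}\le2\sqrt{d_{T-}}$, so Cauchy–Schwarz yields
$$\mathbb E[\mathbf 1_{\Omega_0}\,\mathrm{(III)}]\le2\sqrt{q(T-)\,\mathbb Ee^{A_T}}\le KRh .\qquad∎$$

Insert (A.6) and Lemmas A.5 and A.7 into (A.3), and apply (A.5) to the exceptional events. This gives $\mathbb E\,\mathcal W_2(\hat\mu_T,\pi_*)\le KR^{7+D/2}h$. The work was bounded in Section A.2, so Theorem 4.1 is proved. ∎

## Appendix B. Proof of Theorem 4.3

Constants in this appendix depend only on $D$. Fix a $\delta$-accurate strategy, and let $\overline W=\sup_\Phi\operatorname{Work}$. We may assume $\overline W<\infty$.

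### B.1 A family of posteriors

Fix a nonzero $\kappa\in C_c^\infty((0,1)^D)$ with $\int\kappa=0$. Let $r=1/n$ for an integer $n\ge1$, and divide $[0,1]^D$ into $r^{-D}$ cubes $x_j+[0,r]^D$. Put $\kappa_j(x)=r\,\kappa((x-x_j)/r)$. For $a>0$ and each sign vector $\theta$, define the density
$$\pi_\theta=G_1+a\sum_j\theta_j\kappa_j,\qquad U_\theta=-\log(\pi_\theta/G_1).$$
There is $a_0>0$ such that, for $a\le a_0$, we have $\pi_\theta>0$ and $|\nabla U_\theta|\le Ka\le1$. Then $\frac12|x|^2+U_\theta\in\mathcal P_M$.

Let $\theta^j$ be $\theta$ with its $j$-th sign reversed. The function $U_\theta-U_{\theta^j}$ is supported inside the $j$-th cube.

### B.2 Information is bounded by work

Let $\mathbb P_\theta$ be the law of the seed and of all trajectories when the posterior is $\pi_\theta$. Given the earlier history, a round has the same initial ensemble and duration under $\theta$ and $\theta^j$. The diffusion coefficients agree, and the drifts of particle $i$ differ by $C\nabla(U_\theta-U_{\theta^j})(y^i)$.

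Girsanov's theorem and the chain rule for relative entropy give
$$\operatorname{KL}(\mathbb P_\theta\|\mathbb P_{\theta^j})\le\frac14\,\mathbb E_\theta\sum_{\rm rounds}\int\sum_i\bigl|C^{1/2}\nabla(U_\theta-U_{\theta^j})(y^i_t)\bigr|^2dt .$$
To justify this, first stop a round when it leaves a large ball and treat finitely many rounds. Then pass to the limit by lower semicontinuity. Invertibility of $C$ is not needed, because the drift difference lies in the range of $C^{1/2}$.

At any time, each particle contributes to at most one $j$. Hence
$$\sum_j\operatorname{KL}(\mathbb P_\theta\|\mathbb P_{\theta^j})\le Ka^2\,\overline W .\tag{B.1}$$

### B.3 Reduction to testing

Let $\hat\theta_j$ be the sign of $\int\kappa_j\,d(\hat\mu-G_1)$, with ties broken arbitrarily. For the true posterior,
$$\int\kappa_j\,d(\pi_\theta-G_1)=\theta_j\,a\,r^{D+2}\|\kappa\|_{L^2}^2 .$$
Every sum $\sum_j\pm\kappa_j$ is $K$-Lipschitz. Therefore
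$$K\,\mathcal W_2(\hat\mu,\pi_\theta)\ge\sum_j\Bigl|\int\kappa_j\,d(\hat\mu-\pi_\theta)\Bigr|\ge c\,a\,r^{D+2}\,\#\{j:\hat\theta_j\ne\theta_j\}.$$
On the other hand,
$$\mathbb P_\theta(\hat\theta_j\ne\theta_j)+\mathbb P_{\theta^j}(\hat\theta_j=\theta_j)\ge1-\|\mathbb P_\theta-\mathbb P_{\theta^j}\|_{\rm TV}.$$
Average over $\theta$ and $j$, and apply Pinsker's inequality, Jensen's inequality and (B.1). For some $c_1>0$, we obtain
$$\delta\ge c_1ar^2\Bigl(1-\sqrt{Ka^2r^D\,\overline W}\Bigr).$$
Choose $a=2\delta/(c_1r^2)$. Provided that $a\le a_0$, it follows that
$$\overline W\ge c\,a^{-2}r^{-D}\ge c\,\delta^{-2}r^{4-D}.$$
For $D\le4$, take $n=1$. For $D>4$, take $n=\lfloor\sqrt{c_1a_0/(2\delta)}\rfloor$. Both choices are admissible for small $\delta$, and both give $\overline W\ge c\,\delta^{-\gamma}$. ∎

## Appendix C. Auxiliary results

**(C1) Logarithmic Sobolev inequality.** By [3, Theorem 1.4], for $\Phi\in\mathcal P_M$ the measure $\pi_*$ is the image of $G_1$ under a map whose Lipschitz constant depends only on $M$. Hence $\pi_*$ satisfies logarithmic Sobolev and Poincaré inequalities with constants depending only on $M$. The same holds for $\pi_*^{\otimes B}$, uniformly in $B$ [2, Chapters 4 and 5].

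**(C2) Nash's inequality** [2, Chapter 6]. For Lebesgue measure on $\mathbb R^n$ and $\mathcal E(F)=\int|\nabla F|^2$, the inequality
$$\|F\|_2^{2+4/n}\le A\,\mathcal E(F)\,\|F\|_1^{4/n}$$
holds with an absolute constant $A$. If the Dirichlet form of a symmetric sub-Markov semigroup satisfies this inequality with some constant $A$, then $\|P_t\|_{L^1\to L^\infty}\le(nA/(2t))^{n/2}$.

**(C3) Krylov's estimate** [10, Section 2.3]. Let $x_t$ be an Itô process in $\mathbb R^D$ with progressively measurable coefficients. Suppose that its drift is bounded by $\Lambda$ and that its diffusion matrix lies between $\Lambda^{-1}I$ and $\Lambda I$. Then, for every Borel function $f$,
$$\mathbb E\Bigl[\int_0^1|f(x_t)|\,dt\Bigm|\mathcal F_0\Bigr]\le K(D,\Lambda)\|f\|_{L^D}.$$

**(C4) Khasminskii's lemma.** Let $A_t=\int_0^ta_s\,ds$ with $a\ge0$ progressively measurable. If $\mathbb E[A_T-A_s\mid\mathcal F_s]\le\frac12$ for all $s\le T$, then $\mathbb Ee^{A_T}\le2$. Indeed, ordering the integration variables and conditioning successively gives $\mathbb EA_T^n\le n!\,2^{-n}$.

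**(C5) Peyre's inequality** [13]. For probability measures $\mu,\nu$ on $\mathbb R^D$,
$$\mathcal W_2(\mu,\nu)\le2\sup\Bigl\{\int f\,d(\nu-\mu):\ \int|\nabla f|^2d\mu\le1\Bigr\}.$$

**(C6) Empirical measures** [7, Theorem 1, with $p=2$, $q=5$]. If $\mu^{(N)}$ is the empirical measure of $N$ i.i.d. samples from $\mu$, then
$$\mathbb E\,\mathcal W_2^2(\mu^{(N)},\mu)\le K(D)\Bigl(\int|x|^5d\mu\Bigr)^{2/5}\bigl(N^{-1/2}\log(1+N)+N^{-2/D}\bigr).$$

**(C7) Elliptic regularity.** For $1<p<\infty$ and $\lambda\ge1$, we have $\|\nabla^2(\lambda-\Delta_*)^{-1}g\|_{L^p}\le K\|g\|_{L^p}$. Here $K$ depends only on $D$, $p$ and the eigenvalue bounds for $C_*$ [11]. If $g$ is bounded and Hölder continuous, then $(\lambda-\Delta_*)^{-1}g\in C^2$, by the classical Schauder estimate.
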